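# The Sample Complexity of Causal Bounds

Claude

*Autonomous unpublished manuscript*

## Abstract

We study how much data is needed to estimate sharp bounds on a causal query when the observed variables are discrete and the bounds are values of linear programs (LPs). Shridharan and Iyengar showed how to solve these LPs on larger graphs, and extended them to estimated probabilities. We show that on $n$ binary variables the worst-case sample size of the best method is $2^{\Theta(n2^n)}$, although the observed distribution can be learned from $2^{O(n)}$ samples. Their finite data LP attains this rate.

The lower bound already holds in the instrumental variable graph with a binary treatment. With $K$ instrument levels and $\ell$ outcome levels, $K\le \ell\le 2^{K/8}$, we construct two observed distributions at distance $K^{-\Omega(K\ell)}$ whose probabilities are all $\Omega(1/\ell)$. One identifies the query to be nearly $0$, and the other identifies it to be nearly $1$. For general graphs with $a\ge2$ binary context variables and $b\ge b_0$ other binary variables, the worst-case sample size is $2^{\Theta(a2^{a+b})}$. With one context variable, $2^{O(b)}$ samples suffice. It follows that optimal dual solutions, conjectured to take values in $\{-1,0,1\}$, can require doubly exponential entries.

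## 1 Introduction

Suppose that the effect of an intervention can only be bounded. How many units must be observed before the bounds are known even roughly? As an example, let each patient in a study be assigned at random to one of $K$ physicians $Z$. The physician decides on a binary treatment $X$, and the outcome $Y$ has $\ell$ levels. An unobserved confounder $U$ affects both $X$ and $Y$ (Figure 1). The table $\mathbb P(X,Y\mid Z)$ has only $2K\ell$ entries, and it determines the sharp bounds on $\mathbb P(Y(X=1)=y^*)$. One might expect a sample of size polynomial in $K\ell$ to be enough, at least when no entry is rare. We show that $K^{\Theta(K\ell)}$ samples are needed in the worst case.

```
              U
            ↙   ↘
   Z  →  X    →   Y
```
*Figure 1: The instrumental variable graph.*

Balke and Pearl (1994) expressed sharp bounds as LP values, and Sachs et al. (2022) described a large class of graphs where this is possible. Shridharan and Iyengar (2023) pruned these LPs, gave a version for finite data, and proposed a greedy heuristic. The heuristic is motivated by their conjecture that the duals have optimal solutions in $\{-1,0,1\}$. For Figure 1, Boushehrian et al. (2026) proved that sharp analytical bounds need exponentially many linear terms. The terms they exhibit have bounded coefficients, so their result does not obstruct estimation.

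There is also work on the statistical side. Duarte et al. (2021) and Song et al. (2024) construct confidence intervals from a confidence region for the observed distribution. Voronin (2025) shows that an LP value has no uniformly consistent estimator when the constraint matrix is itself estimated. Our matrix is known, so the bounds are Lipschitz, and the question is the size of the constant. The closest earlier result is that of Schulman and Srivastava (2016), who found identifiable queries on $n$ variables with relative condition number $\Omega(\exp(n^{0.49}))$; see also Bellot (2026). We know of no earlier sample size lower bound for these LPs that is superpolynomial in the size of the observed table.

In this work we determine the worst-case sample size up to a constant factor in the exponent. We make the following contributions.

(a) In Section 3 we show, by standard arguments, that the finite data LP needs at most $(K+1)^{O(D)}$ samples for a table with $K$ contexts and $D$ entries. Polynomially many suffice when $K\le2$.

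(b) In Section 4 we prove a matching lower bound for every estimator in the graph of Figure 1. It holds even if all probabilities are $\Omega(1/\ell)$ and the query is known to be point identified.

(c) We deduce that the largest dual coefficient required is $K^{\Theta(D)}$, and that the additive error of the greedy heuristic can approach $1$.

(d) In Section 5 we prove a matching lower bound for every number $a\ge2$ of binary context variables. The jump from exponential to doubly exponential sample size therefore occurs between one context variable and two.

Our building block is the ill-conditioned $0/1$ matrix of Alon and Vũ (1997), which builds on Håstad (1994). Reading selection patterns as a binary matrix is familiar from Heckman and Pinto (2018), and encoding linear systems in marginal constraints from De Loera and Onn (2006). Our task is to chain so many blocks that each entry of the table contributes a factor $K^{\Omega(1)}$, and to make the observed distribution alone enforce the chain.

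Section 2 sets up the problem, Sections 3–5 prove the results, and Section 6 discusses their limits. Two elementary lemmas are in Appendix A.

## 2 Causal Bounds from Samples

We use the class of graphs of Shridharan and Iyengar (2023), and write $[m]=\{1,\dots,m\}$.

**Assumption 1.** The observed variables have finite ranges and are partitioned into $V_A$ and $V_B$. Each *context variable* in $V_A$ is a root with a child in $V_B$. The variables in $V_B$ share an unrestricted unobserved confounder, which is independent of $V_A$.

A *context* is a value $z$ of $V_A$, and a *cell* is a pair $(z,v)$ with $v$ a value of $V_B$. There are $K$ contexts and $D$ cells. The observed table is $p_{v.z}=\mathbb P(V_B=v\mid V_A=z)$. A query has the form $\mathbb P(V_O(V_I=q_I)=q_O\mid V_A=q_A)$, where $V_O,V_I\subseteq V_B$ are disjoint.

A *response type* $r\in R$ specifies each variable of $V_B$ as a function of its observed parents. A *model* is an arbitrary distribution $q$ on $R$. Let $\Gamma\in\{0,1\}^{D\times R}$ record the cell that each type occupies in each context, so that every column of $\Gamma$ has $K$ ones. Let $c\in\{0,1\}^R$ indicate the types that satisfy the query, and let $\mathcal P=\{\Gamma q: q\text{ a model}\}$. The sharp bounds at $p\in\mathcal P$ are

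$$\alpha_L(p)\,/\,\alpha_U(p)=\min/\max\ \{c^\top q:\ \Gamma q=p,\ q\ge0\}. \tag{1}$$

By duality,

$$\alpha_L(p)=\max\{\lambda^\top p:\Gamma^\top\lambda\le c\},\qquad \alpha_U(p)=\min\{\lambda^\top p:\Gamma^\top\lambda\ge c\}. \tag{2}$$

Pruning merges identical columns of $\Gamma$ and keeps the smallest or largest of their objective coefficients. It changes neither the values (1) nor the feasible sets in (2). Given an estimate $\bar p$ and a tolerance $\delta$, the finite data LPs of Shridharan and Iyengar are

$$\alpha^F_L\,/\,\alpha^F_U=\min/\max\ \{c^\top q:\ \|\Gamma q-\bar p\|_\infty\le\delta,\ q\text{ a model}\}. \tag{3}$$

**Definition 2 (Sample complexity).** An estimator repeatedly chooses a context $z$, possibly adaptively and at random, and receives a fresh draw from $p_{\cdot.z}$. For a given graph and query, $N_\varepsilon$ is the least number of draws with which some estimator finds both $\alpha_L(p)$ and $\alpha_U(p)$ to within $\varepsilon$, with probability at least $2/3$, for every $p\in\mathcal P$.

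Lower bounds in this setting also apply to passive observation. We measure the distance between tables by

$$d(p,p')=\max_z\ \tfrac12\sum_v|p_{v.z}-p'_{v.z}|.$$

Lemma 14 in Appendix A shows that $N_\varepsilon\ge1/(3d(p,p'))$ whenever $|\alpha_L(p)-\alpha_L(p')|>2\varepsilon$.

## 3 An Upper Bound for All Graphs

An optimal dual solution measures how fast a bound can move with $p$, so it suffices to bound its entries.

**Theorem 3 (Accuracy of the finite data LP).** Let $\Lambda=D$ if $K\le2$, and $\Lambda=(K+1)^{D/2}$ otherwise. For every $p\in\mathcal P$, both LPs in (2) have an optimal solution with $\|\lambda\|_\infty\le\Lambda$. If $\|\bar p-p\|_\infty\le\delta$, then

$$\alpha_L(p)-2\delta D\Lambda\le\alpha_L^F\le\alpha_L(p),\qquad \alpha_U(p)\le\alpha_U^F\le\alpha_U(p)+2\delta D\Lambda .$$

Consequently $N_\varepsilon\le K\lceil 2D^2\Lambda^2\varepsilon^{-2}\ln(6D)\rceil$.

**Proof.** Keep a maximal linearly independent set of rows of $\Gamma$. Since $p\in\mathcal P$, this does not change (1). The dual of the reduced LP has an optimal vertex, which we extend by zeros. The vertex solves $C\lambda=c'$, where $C$ is a nonsingular submatrix of $\Gamma^\top$ of order at most $D$, and $c'$ is a $0/1$ vector.

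We have $|\det C|\ge1$. Replacing a column of $C$ by $c'$ leaves at most $K+1$ ones in each row. Cramer's rule and Hadamard's inequality give $\|\lambda\|_\infty\le(K+1)^{D/2}$. If $K\le2$, then $\Gamma$ is a submatrix of the incidence matrix of a bipartite multigraph, and so is totally unimodular. In that case $C^{-1}$ has entries in $\{-1,0,1\}$, and $\|\lambda\|_\infty\le D$.

Every model with table $p$ is feasible in (3). Conversely, every $q$ feasible in (3) has $\|\Gamma q-p\|_\infty\le2\delta$, so
$$c^\top q\ge\lambda^\top\Gamma q\ge\alpha_L(p)-2\delta D\Lambda.$$
The argument for $\alpha_U$ is symmetric. Finally, take $\delta=\varepsilon/(2D\Lambda)$ and make $\lceil\ln(6D)/(2\delta^2)\rceil$ draws per context. By Hoeffding's inequality and a union bound, the empirical table is within $\delta$ of $p$ with probability at least $2/3$. ∎

## 4 Lower Bounds with a Binary Treatment

Consider Figure 1 with $Z\in[K]$, $X\in\{0,1\}$ and $Y\in[\ell]$, so that $D=2K\ell$. A model is any joint law of $Y(0)$, $Y(1)$ and $(X(z))_{z\in[K]}$. The query is $\mathbb P(Y(1)=y^*)$ for a fixed level $y^*$. We write $p(x,y\mid z)$ for the entries of the table.

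Let $\chi(m)$ be the largest absolute value of an entry in the inverse of an invertible $m\times m$ matrix with $0/1$ entries. Alon and Vũ (1997) proved that $\chi(m)=m^{(1/2+o(1))m}$. Put $\rho_m=\max\{m-1,\chi(m)\}$.

**Theorem 4 (Nearby tables with opposite answers).** Let $0<\eta<1/2$, $f=\lceil24/\eta\rceil$, $m\ge3$ and $L\ge2$. Suppose that

$$K\ge 2m+4\lceil\log_2 2L\rceil+f+5,\qquad \ell\ge2m+4L+f+4 .$$

Then there are $p^0,p^1\in\mathcal P$ such that:

1. every entry of both tables is at least $\eta/(32\ell)$;
2. $\alpha_L(p^0)=\alpha_U(p^0)\le\eta$ and $\alpha_L(p^1)=\alpha_U(p^1)\ge1-\eta$;
3. the tables differ only in two cells of one context, and $d(p^0,p^1)\le\rho_m^{-L}$.

We first illustrate the idea. View the joint law of $(Y(0),Y(1))$ as a matrix, with rows indexed by $Y(0)$. Suppose that units in row $t$ are treated exactly at the instrument levels in a set $J_t$, and that three rows have the sets $\{1,2,3\}$, $\{2\}$ and $\{3\}$. In one column, add mass $\delta$ to the first row and remove $\delta$ from each of the other two. Among treated units only level $1$ sees a change, of size $\delta$, although $2\delta$ has been removed. If the removed mass drives the same step in the next column, the perturbation doubles from column to column.

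Section 4.1 shows that a strictly positive table can enforce such a selection rule. Section 4.2 builds the chain.

### 4.1 Enforcing a Linear System

**Definition 5 (Design).** A *design* consists of finite sets $T$ of rows, $S$ of columns and $J$ of levels, a nonempty set $J_t\subseteq J$ for each row, and a set $J^s\subseteq J$ for each column. The pair $(t,s)$ is *allowed* if $J_t\subseteq J^s$. Every row and every column must lie in an allowed pair.

The *loads* of a real $T\times S$ matrix $\nu$ are the numbers
$$\nu_j(s)=\sum_{t:\,j\in J_t}\nu(t,s),\qquad j\in J,\ s\in S .$$
The design is *rigid* if the only matrix supported on allowed pairs with zero row sums and zero loads is $0$.

**Lemma 6 (Realizing a design).** Fix a rigid design with $T,S\subsetneq[\ell]$ and $|J|+3\le K$, and fix $0<\omega<1/4$. To each probability distribution $\pi$ on the allowed pairs one can assign a table $p^\pi\in\mathcal P$ with the following properties.

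(a) Every entry of $p^\pi$ is at least $\omega/(4\ell)$.

(b) For $s\in S$, all models with table $p^\pi$ give the same value of $\mathbb P(Y(1)=s)$. This value exceeds $(1-4\omega)\sum_t\pi(t,s)$ by an amount in $[0,2\omega]$.

(c) If $\pi$ and $\pi'$ have the same row sums, then $p^\pi-p^{\pi'}$ equals $(1-4\omega)(\pi-\pi')_j(s)$ in the cell $(1,s\mid j)$, for $j\in J$ and $s\in S$, and is zero elsewhere.

**Proof.** Choose one allowed pair for each row and one for each column, and let $\beta$ be the uniform mixture of these choices. It gives each row and column mass at least $1/(2\ell)$.

Write $Y(0)=*$ for the event $Y(0)\notin T$, and $Y(1)=*$ for $Y(1)\notin S$. The pairs $(Y(0),Y(1))$ fall into four blocks: $TS$, $T*$, $*S$ and $**$. Our model has five groups of units. The main group has mass $1-4\omega$ and outcomes drawn from $\pi$. The background group has mass $\omega$ and outcomes drawn from $\beta$. Each of the blocks $T*$, $*S$ and $**$ carries mass $\omega$, spread uniformly.

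The instrument levels are $J$ and three more, $z_1,z_2,z_3$. Any remaining levels copy $z_1$. Treatment is assigned as follows, where "coin" is an independent fair coin.

| Level | main | background | $T*$ | $*S$ | $**$ |
|---|---|---|---|---|---|
| $j\in J$ | $\mathbf 1\{j\in J_{Y(0)}\}$ | $\mathbf 1\{j\in J_{Y(0)}\}$ | 0 | 1 | coin |
| $z_1$ | 0 | 0 | 0 | 1 | coin |
| $z_2$ | 0 | coin | 1 | 0 | 0 |
| $z_3$ | 0 | 0 | 1 | coin | 1 |

Let $p=p^\pi$ be the resulting table. At every level, the last four groups put mass at least $\omega/(4\ell)$ in each cell, which proves (a). The main group enters the table only through its row sums and loads, which proves (c).

For (b), take any model with table $p$. Let $m_{T*},m_{*S},m_{**}$ be its block masses. Statements about units below hold almost surely.

*Step 1: the blocks $*S$ and $**$.* Every unit displays one of its two potential outcomes. Hence
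$$m_{*S}\le p(0,*\mid z_3)+p(1,S\mid z_3)=\omega,$$
$$m_{**}\le p(0,*\mid z)+p(1,*\mid z)=\omega\qquad\text{for } z\in J\cup\{z_1\}.$$
Also $m_{*S}+m_{**}\ge p(0,*\mid z_2)=2\omega$. So $m_{*S}=m_{**}=\omega$, and at the levels $J\cup\{z_1\}$ only units in $**$ display $*$. At these levels, therefore, units in $T*$ are untreated and units in $*S$ are treated.

*Step 2: the block $T*$.* Since $m_{T*}+m_{**}\ge p(1,*\mid z_3)=2\omega$, we have $m_{T*}\ge\omega$. For $t\in T$ and $j\in J_t$, Step 1 gives
$$\mathbb P(Y(0)=t,\,Y(1)=*)\le p(0,t\mid j)=\omega/|T|.$$
Every $J_t$ is nonempty, so summing over $t$ forces equality throughout. Thus the units of $TS$ in row $t$ are treated at every $j\in J_t$.

*Step 3: the level $z_1$.* We have $p(1,S\mid z_1)=\omega=m_{*S}$. So all units of $TS$ are untreated at $z_1$, and $\mathbb P(Y(0)=*,Y(1)=s)=\omega/|S|$ for $s\in S$. It also follows that $\mathbb P(Y(0)=t)=p(0,t\mid z_1)$ for $t\in T$. For $j\notin J_t$ this equals $p(0,t\mid j)$, so all units in row $t$ are untreated at $j$.

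*Step 4: the block $TS$.* By Steps 2 and 3, this block has row sums $p(0,t\mid z_1)-\omega/|T|$ and loads $p(1,s\mid j)-\omega/|S|$. These are the row sums and loads of $(1-4\omega)\pi+\omega\beta$. In particular, the load vanishes whenever $j\notin J^s$. The block is nonnegative, so it is supported on allowed pairs. By rigidity it equals $(1-4\omega)\pi+\omega\beta$. Together with Step 3, this proves (b). ∎

### 4.2 Amplifying a Small Error

The next lemma replaces the factor $2$ in our illustration by $\rho_m$.

**Lemma 7 (One block).** For $m\ge3$ there are reals $\xi_i$, bits $\mathrm{in}_i,\mathrm{out}_i$, and vectors $u_i\in\{0,1\}^m$ with first coordinate $1$, for $i=0,\dots,m$, such that the vectors $(\mathrm{in}_i,u_i)$ are linearly independent and, for some $\rho\ge\rho_m\ge2$,

$$\sum_i\xi_iu_i=0,\qquad\sum_i\xi_i\,\mathrm{in}_i=1,\qquad\sum_i\xi_i\,\mathrm{out}_i=\rho,\qquad\sum_i|\xi_i|=2\rho .$$

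**Proof.** Let $M$ be an invertible $0/1$ matrix with columns $M_1,\dots,M_m$, and let $M_0=0$. Put $(\xi_1,\dots,\xi_m)^\top=M^{-1}e_1$ and $\xi_0=-\sum_{i\ge1}\xi_i$. Let $\mathrm{in}_i$ be the first coordinate of $M_i$, and obtain $u_i$ from $M_i$ by replacing that coordinate with $1$. Let $\mathrm{out}_i=\mathbf 1\{\xi_i>0\}$.

The vectors $(1,M_i)$ are independent, and hence so are the $(\mathrm{in}_i,u_i)$. The four identities hold with $\rho=\sum_{\xi_i>0}\xi_i\ge\max_i|\xi_i|$. An extremal matrix, with its rows suitably permuted, gives $\rho\ge\chi(m)$. The matrix with columns $\mathbf 1,e_2,\dots,e_m$ gives $\rho=m-1$. ∎

We use two copies of this block, one for odd columns and one for even columns. Short tags restrict each linking row to two consecutive columns.

**Proof of Theorem 4.** *The design.* The set $J$ is the disjoint union of:

- two single levels $g_0,g_1$;
- two sets $U_0,U_1$ of size $m$;
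- two sets $W_0,W_1$ of size $2\lceil\log_2 2L\rceil$;
- a set $F$ of size $f$.

Subscripts on $g$, $U$ and $W$ are read modulo $2$. Give each $(k,\sigma)\in[L]\times\{\pm1\}$ a nonempty *tag* $\tau(k,\sigma)\subseteq W_k$, so that no tag contains another. For example, use the binary code of $(k,\sigma)$ followed by its complement. Put $\tau(0,\sigma)=\emptyset$.

The rows, described by their sets $J_t$, are as follows.

- For $e\in\{0,1\}$ and $0\le i\le m$, the *block row* $(e,i)$ has indicator vector $u_i$ on $U_e$, $\mathrm{in}_i$ on $g_{e-1}$, $\mathrm{out}_i$ on $g_e$, and zero elsewhere.
- For each $(k,\sigma)\in[L]\times\{\pm1\}$ there are a *long link* $\tau(k,\sigma)\cup\{g_k\}$ and a *short link* $\tau(k,\sigma)$.
- There is one *long final row* $F\cup\{g_L\}$, and a *short final row* $\{j\}$ for each $j\in F$.

The columns are the pairs $(k,\sigma)\in[L+1]\times\{\pm1\}$, with

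$$J^{(k,\sigma)}=\{g_0,g_1\}\cup U_k\cup\tau(k-1,\sigma)\cup\tau(k,\sigma)\quad(k\le L),$$
$$J^{(L+1,\sigma)}=\{g_L\}\cup F\cup\tau(L,\sigma).$$

Thus block row $(e,i)$ is allowed exactly in the columns with $k\le L$ and $k\equiv e \pmod 2$. The two links $(k,\sigma)$ are allowed exactly in columns $(k,\sigma)$ and $(k+1,\sigma)$. Final rows are allowed exactly when $k=L+1$. The hypotheses give $|J|+3\le K$ and $|S|,|T|<\ell$.

*Rigidity.* Let $\nu$ be supported on allowed pairs, with zero row sums and loads. Fix $\sigma$, and suppose that $\nu$ vanishes on all columns $(k',\sigma)$ with $k'<k$. The row sums show that the links $(k-1,\sigma)$, if present, vanish in column $(k,\sigma)$.

If $k\le L$, the loads at $g_{k-1}$ and $U_k$ in this column now involve only block rows. These entries vanish by the independence in Lemma 7. The load at $g_k$ then shows that the long link $(k,\sigma)$ vanishes, and the load at any element of its tag does the same for the short link. If $k=L+1$, the load at $g_L$ and then the loads at $F$ show that the final rows vanish. By induction, $\nu=0$.

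*An almost invisible perturbation.* For each $\sigma$, put $\theta_k=\sigma(-\rho)^{k-1}$. Define $\nu$ by the following table, where $1\le k\le L$.

| Row | Column | Entry of $\nu$ |
|---|---|---|
| block row $(k\bmod 2,\ i)$ | $(k,\sigma)$ | $\theta_k\xi_i$ |
| long link, short link $(k,\sigma)$ | $(k,\sigma)$ | $\theta_{k+1},\ -\theta_{k+1}$ |
| long link, short link $(k,\sigma)$ | $(k+1,\sigma)$ | $-\theta_{k+1},\ \theta_{k+1}$ |
| long final row, each short final row | $(L+1,\sigma)$ | $\theta_{L+1},\ -\theta_{L+1}$ |

Each link sums to zero, and the other rows cancel between $\sigma=1$ and $\sigma=-1$. The loads on tags, on $U_0\cup U_1$ and on $F$ vanish. In column $(k,\sigma)$, the load at $g_k$ is $\rho\theta_k+\theta_{k+1}=0$ for $k\le L$, and the load at $g_{k-1}$ is $\theta_k-\theta_k=0$ for $k\ge2$. The only nonzero loads are therefore $\nu_{g_0}((1,\sigma))=\sigma$.

Write $\nu=\nu^+-\nu^-$ for the positive and negative parts. They have the same row sums and the same total mass

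$$H=6\sum_{k=1}^L\rho^k+(f+1)\rho^L,\qquad (f+1)\rho^L\le H\le(f+13)\rho^L .$$

Put $\pi^1=\nu^+/H$ and $\pi^0=\nu^-/H$. Embed $T$ and $S$ in $[\ell]$ so that $y^*$ is the column $(L+1,\sigma)$ with $\theta_{L+1}<0$. That column of $\nu$ has $f+1$ entries equal to $\rho^L$ and two equal to $-\rho^L$. Its mass under $\pi^1$ is at least $(f+1)/(f+13)\ge1-\eta/2$. Its mass under $\pi^0$ is at most $2/(f+1)\le\eta/12$.

Apply Lemma 6 to $\pi^0$ and $\pi^1$ with $\omega=\eta/8$. Part (a) gives claim 1. Part (b) gives identified values of at least $(1-\eta/2)^2\ge1-\eta$ and at most $\eta/12+\eta/4\le\eta$, which is claim 2. By part (c), the tables differ in two cells of context $g_0$, by at most $1/H\le\rho^{-L}$ each. This is claim 3. ∎

### 4.3 Consequences

**Corollary 8 (Sample complexity).** Fix $0<\varepsilon<1/2$.

(a) In Figure 1, for large $K$ and $K\le\ell\le2^{K/8}$, we have $N_\varepsilon=K^{\Theta(K\ell)}$.

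(b) The maximum of $N_\varepsilon$ over graphs and queries on $n$ binary variables is $2^{\Theta(n2^n)}$.

**Proof.** Theorem 3 gives both upper bounds. For (a), fix $0<\eta<1/2-\varepsilon$, and take $m=\lfloor K/8\rfloor$ and $L=\lfloor\ell/8\rfloor$. Since $\lceil\log_22L\rceil\le K/8$, the hypotheses of Theorem 4 hold for large $K$. We have $L\log\rho_m=\Omega(K\ell\log K)$, and Lemma 14 applies.

For (b), encode $Z$ by $a=\lfloor(n-1)/2\rfloor$ bits, all parents of $X$. Encode $Y$ by $n-1-a$ bits, each with $X$ as its only observed parent. This graph has the same LP as Figure 1 with $K=2^a$, $K\le\ell\le2K$ and $K\ell=2^{n-1}$. ∎

The effect is visible at moderate sizes. Take $K=\ell=256$, which corresponds to $17$ binary variables, and let $\eta=1/4$, $m=18$ and $L=30$. Then $d(p^0,p^1)\le17^{-30}$. Deciding whether the query is at most $1/4$ or at least $3/4$ therefore takes more than $10^{36}$ samples.

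Reporting an interval does not help. By Lemma 14, a uniformly valid confidence interval of high coverage will usually contain all of $[\eta,1-\eta]$ when the sample is much smaller than $\rho_m^L$, although the identified set is a single point.

**Corollary 9 (Dual coefficients and the greedy heuristic).** In the setting of Theorem 4, every $\lambda$ with $\Gamma^\top\lambda\le c$ satisfies
$$\lambda^\top p^1\le\eta+2\rho_m^{-L}\|\lambda\|_\infty .$$
Hence every optimal solution of the lower bound dual at $p^1$ has $\|\lambda\|_\infty\ge(\tfrac12-\eta)\rho_m^L$. The greedy heuristic of Shridharan and Iyengar returns a lower bound of at most $\eta+2K\rho_m^{-L}$ at $p^1$, whereas $\alpha_L(p^1)\ge1-\eta$.

**Proof.** We have $\lambda^\top p^0\le\alpha_L(p^0)\le\eta$ and $\|p^1-p^0\|_1\le2\rho_m^{-L}$. This gives the first two claims. The heuristic starts at $\lambda=-\mathbf 1$ and increases coordinates subject to feasibility. Every cell occurs in a constraint with $K$ terms and right-hand side at most $1$, so its output has entries in $[-1,K]$. ∎

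Thus the Dual Integrality Conjecture fails. With Theorem 3, the correct worst-case magnitude on $n$ binary variables is $2^{\Theta(n2^n)}$.

## 5 Lower Bounds for Any Number of Context Variables

Theorem 4 uses many contexts, while Theorem 3 shows that $2^{O(b)}$ samples suffice for one binary context variable and $b$ other binary variables. We now show that the general bound of Theorem 3 has the right exponent as soon as there are two context variables.

**Theorem 10.** There are absolute constants $b_0$ and $\kappa>0$ such that the following holds for all $a\ge2$ and $b\ge b_0$. There exist a graph on binary variables with $|V_A|=a$ and $|V_B|=b$, a query with one intervened variable and one outcome, and tables $p^0,p^1\in\mathcal P$ such that

$$\alpha_L(p^\theta)=\alpha_U(p^\theta)=\theta\quad(\theta=0,1),\qquad d(p^0,p^1)\le2^{-\kappa a2^{a+b}} .$$

Consequently, for fixed $0<\varepsilon<1/2$, the maximum of $N_\varepsilon$ over graphs of this size and their queries is $2^{\Theta(a2^{a+b})}$.

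Each unit will have a hidden position on a long path. Three kinds of contexts each reveal two of its three coordinates, together with a short label. A fourth kind checks that the labels are consistent. These tables contain zeros.

### 5.1 States and Labels

Let $m=2^{\lfloor(a-2)/2\rfloor}$. Write a context as $(\mu,i,j)$, with *mode* $\mu\in\{0,1,2,3\}$ and $i,j\in[m]$. If $a$ is odd, our tables ignore the remaining context variable.

*The amplifier.* Write $\phi_*\xi$ for the image of a signed measure $\xi$ under a map $\phi$. Let $\Delta$ have mass $1$ at $1$ and mass $-1$ at $-1$. We need a set $\mathcal T\subseteq[m]\times[4]$, maps $\phi_1,\dots,\phi_m:\mathcal T\to\{0,1\}$ and $\psi^{\rm in},\psi^{\rm out}:\mathcal T\to\{-1,0,1\}$, and a signed measure $\xi$ on $\mathcal T$, such that:

- **(A1)** only the zero measure has zero image under all of $\psi^{\rm in},\phi_1,\dots,\phi_m$;
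- **(A2)** $(\phi_j)_*\xi=0$ for all $j$, $\ \psi^{\rm in}_*\xi=\Delta$ and $\psi^{\rm out}_*\xi=-\rho\Delta$, where $\rho\ge2$ and $\log\rho=\Omega(m\log 2m)$.

For $m\ge4$, use Lemma 7. Embed $\{0,\dots,m\}$ in $[m]\times[4]$, let $\phi_j(t)$ be coordinate $j$ of $u_t$, and put $\psi^{\rm in}(t)=2\,\mathrm{in}_t-1$ and $\psi^{\rm out}(t)=1-2\,\mathrm{out}_t$. For $m\le2$, use four elements, with $\rho=2$ and

$$\xi=(1,-1,1,-1),\quad\phi_j=(0,0,1,1),\quad\psi^{\rm in}=(1,0,0,-1),\quad\psi^{\rm out}=(-1,1,-1,1).$$

*The path.* The *slab* is the set of $w\in\mathbb Z^3$ whose excess $w_3-w_1-w_2$ is $0$ or $1$. For $\mu\in[3]$, *port $\mu$* of $w$ consists of the index $\mu$ and the two coordinates other than $w_\mu$. Each port belongs to exactly two slab points, and they have different excess.

Let $s\ge4$ be a power of two and $L=s^2$. Lemma 15 gives distinct slab points $\gamma_0,\dots,\gamma_{L+1}\in[2s+1]^3$ such that $\gamma_{k-1}$ and $\gamma_k$ share a port $P_k$. These ports are distinct. The excess alternates along the path, so two path points that share any port have indices of opposite parity. For $k\in[L]$, the ports of $\gamma_k$ are $P_k$, $P_{k+1}$ and a third one, its *own port*. The *color* of an index $k$ is $(k\bmod4,\ \mathbf 1\{k=L+1\})$.

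*The labels.* A *state* is a triple $(k,x,t)\in[L]\times[m]\times\mathcal T$, and its *stage* is $g=(k-1)m+x\in[Lm]$. For $\mu\in[3]$, its label $\mathrm{lab}_\mu(i,j)$ is defined as follows.

- If port $\mu$ of $\gamma_k$ is its own port, the label is (own, color of $k$, symbol). The symbol is $\phi_j(t)$ if $i=x$, and blank otherwise.
- If port $\mu$ of $\gamma_k$ is $P_{k'}$, the label is (link, color of $k'$, symbol). With $g'=(k'-1)m+i$, the symbol is $\psi^{\rm in}(t)$ if $g'=g$, is $\psi^{\rm out}(t)$ if $g'=g+1\le Lm$, and is blank otherwise.

The *view* of the state in context $(\mu,i,j)$, for $\mu\ne0$, is port $\mu$ of $\gamma_k$ together with $\mathrm{lab}_\mu(i,j)$.

**Lemma 11 (Views).** A signed measure on states is determined by its images under the views. The measure $\nu(k,x,t)=\rho^{g-1}\xi(t)$ has $\|\nu\|_1\ge2\rho^{Lm}$, and each of its images has $\ell_1$ norm at most $2$.

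**Proof.** Suppose that a measure has zero images and vanishes at all stages before $g=(k-1)m+x$. Consider the contexts with $i=x$. At the own port of $\gamma_k$, the nonblank own labels with the color of $k$ come only from stage $g$, by the parity observation. At $P_k$, the nonblank labels come only from stages $g-1$ and $g$. So the restriction to stage $g$ has zero image under every $\phi_j$ and under $\psi^{\rm in}$. It vanishes by (A1), and induction proves the first claim.

By (A2), $\|\xi\|_1\ge2\rho$, so the last stage alone gives $\|\nu\|_1\ge2\rho^{Lm}$.

In a fixed context, the views of one stage differ only in their symbols. A stage whose symbol is blank or $\phi_j(t)$ contributes zero, by (A2). Stage $g$ shows $\psi^{\rm out}$ exactly when stage $g+1$ shows $\psi^{\rm in}$, and then both use the same port and color. Their contributions $-\rho^g\Delta$ and $\rho^g\Delta$ cancel. Only a contribution $\Delta$ from stage $1$ can remain. ∎

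### 5.2 The Causal Graph

For a state with $t=(t_1,t_2)$, put $\mathrm{pos}(t)=\mathbf 1\{\xi(t)>0\}$ and define

$$\mathrm{row}(i)=\big(\mathbf 1\{i=x\},\mathbf 1\{i=t_1\},\mathbf 1\{i=x+1\}\big),$$
$$\mathrm{col}(j)=\big(\mathbf 1\{j=x\},\mathbf 1\{j=t_1\},\phi_j(t)\big).$$

A further word, $\mathrm{head}$, lists the modes of $P_k$ and $P_{k+1}$, the colors of $k$ and $k+1$, and the values $\mathbf 1\{x=m\}$, $t_2$, $\psi^{\rm in}(t)$, $\psi^{\rm out}(t)$ and $\mathrm{pos}(t)$. All these words have bounded length, as do the labels. Each $\mathrm{lab}_\mu(i,j)$ is a fixed function of $i$, $\mathrm{head}$, $\mathrm{row}(i)$ and $\mathrm{col}(j)$.

A *register* is a group of variables in $V_B$ with the same parents: one *selector* bit, and possibly the context variables encoding $i$, $j$ or both. The selector belongs to $V_B$ and has all of $V_A$ as parents. A response type stores one arbitrary word in the register for each value of its parents. In our models each selector is a fixed function of the mode. This is visible in the table, so it holds almost surely in every model with that table.

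We use two large registers, each with its selector as its only parent. The first stores integers $w_1,w_3$, and the second stores $w_2,w_3'$. Six small registers store $\mathrm{head}$, $\mathrm{row}(i)$, $\mathrm{col}(j)$ and the three $\mathrm{lab}_\mu(i,j)$, with the indicated indices as extra parents. The selectors produce the following display. A small register shows zeros where it is not listed.

| Mode | Large registers | Small registers |
|---|---|---|
| 0 | $w_3,\ w_3'$ | all six |
| 1 | $w_3,\ w_2$ | $\mathrm{lab}_1(i,j)$ |
| 2 | $w_1,\ w_3'$ | $\mathrm{lab}_2(i,j)$ |
| 3 | $w_1,\ w_2$ | $\mathrm{lab}_3(i,j)$ |

A unit *stores the state* $(k,x,t)$ if $(w_1,w_2,w_3)=\gamma_k$, $w_3'=w_3$, and its small words are those of that state.

Finally, add four bits $X,E_1,E_2,Y$, with edges $V_A\to X\to E_1\to Y$ and $V_A\to E_2\to Y$. The query is $\mathbb P(Y(X=1)=1\mid V_A=z_0)$, where $z_0$ is a context of mode $0$.

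In model $\theta\in\{0,1\}$, a unit stores a state drawn from $|\nu|/\|\nu\|_1$. Its other responses are:

- $X=\mathbf 1\{\mu\ne0\}$;
- $E_1(0)=0$ and $E_1(1)=\mathrm{pos}(t)\oplus\theta$;
- $E_2=\mathrm{pos}(t)$ in mode $0$, $E_2=1$ in mode $1$, and $E_2=0$ otherwise;
- $Y=E_1\oplus E_2$.

Let $p^\theta$ be the table of this model.

**Lemma 12 (States are enforced).** In every model with table $p^\theta$, almost every unit stores a state.

**Proof.** Almost surely, a unit occupies only cells of positive probability. In each context, its registers therefore agree with those of some state.

*Small words.* In mode $0$, the first bits of $\mathrm{row}(i)$ and $\mathrm{col}(j)$ agree when $i=j$, and are never both $1$ when $i\ne j$. So at most one row word has first bit $1$. The expected number of such words is determined by the table and equals $1$. Hence there is exactly one, with index $x$. The second bits determine an index $t_1$ in the same way.

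In context $(0,t_1,x)$, the unit agrees with a state $(k^\circ,x,t)$ with $t=(t_1,t_2)$, and so has the head of that state. The contexts $(0,i,x)$ force the third bit of $\mathrm{row}(i)$ to be $\mathbf 1\{i=x+1\}$. The contexts $(0,t_1,j)$, which also show $t_2$, force the third bit of $\mathrm{col}(j)$ to be $\phi_j(t)$. The labels are functions of these words and are displayed with them. So all small words are those of $(k^\circ,x,t)$.

*Position.* Mode $0$ forces $w_3'=w_3$. Let $e=w_3-w_1-w_2$. The quadratic $e(e-1)$ is a sum of terms involving at most two coordinates each, and the law of every pair of coordinates is observed. So its mean is $0$, as in model $\theta$. It is nonnegative on the integers, and therefore $w$ lies in the slab almost surely.

Two ports of $w$ are displayed with link labels, carrying the colors of $k^\circ$ and $k^\circ+1$. They must be ports $P_k$ and $P_{k'}$ whose indices have these respective colors. Thus
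$$w\in\{\gamma_{k-1},\gamma_k\}\cap\{\gamma_{k'-1},\gamma_{k'}\},$$
so $|k-k'|\le1$. Since $k'\equiv k+1\pmod4$, we get $k'=k+1$ and $w=\gamma_k$, with $k\in[L]$. The modes and colors of the two link ports agree for $k$ and $k^\circ$. Hence $(k,x,t)$ has the same small words as $(k^\circ,x,t)$, and the unit stores $(k,x,t)$. ∎

**Proof of Theorem 10.** Take any model with table $p^\theta$. By Lemma 12, the contexts with $\mu\ne0$ show the view of the stored state jointly with $E_1(1)$. Apply Lemma 11 separately for each value of $E_1(1)$. The joint law of the state and $E_1(1)$ must be that of model $\theta$, so $E_1(1)=\mathrm{pos}(t)\oplus\theta$ almost surely.

Modes $1$ and $2$ force the response function of $Y$ to satisfy $Y(E_1(1),e)=E_1(1)\oplus e$ for both $e\in\{0,1\}$. Mode $0$ forces $E_2(z_0)=\mathrm{pos}(t)$. Hence $Y(X=1)=\theta$ almost surely in context $z_0$, and both bounds equal $\theta$.

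The two tables agree in mode $0$. In any other context, a cell of positive probability is determined by a view and a value of $E_1$. The tables differ there, up to sign, by the $\nu$-mass of that view divided by $\|\nu\|_1$. Lemma 11 gives
$$d(p^0,p^1)\le2/\|\nu\|_1\le\rho^{-Lm}.$$

The graph has $2\log_2s+O(1)$ variables in $V_B$. Choose the largest $s$ that fits within $b$ variables, and pad with constant variables. Then $L=\Omega(2^b)$, $m^2\ge2^{a-3}$ and $\log_22m\ge a/4$. Thus $Lm\log\rho=\Omega(a2^{a+b})$. The claim about $N_\varepsilon$ follows from Lemma 14 and Theorem 3. ∎

**Remark 13.** Our results concern the sharp bounds (1). Shridharan and Iyengar (2023, Sections 3.2–4) also give a shortcut for the pruned objective coefficients, and derive a closed form from it. The shortcut is exact for Figure 1, so Corollary 9 applies directly to their algorithms. In the graph above, their closed form returns $[0,1]$, which is valid but not sharp. The reason is that several contexts can jointly determine a counterfactual outcome through a mediator, even if no single context displays it.

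## 6 Conclusion

We determined the worst-case number of samples needed to estimate LP causal bounds, up to a constant factor in the exponent. In this sense no method improves on the finite data LP of Shridharan and Iyengar. With two or more binary context variables, the number is doubly exponential in the number of variables. The obstruction is statistical, so further pruning cannot remove it.

These are worst-case results. Since $\alpha_L$ is convex, $\alpha_U$ is concave, and both lie in $[0,1]$, they can be steep only near the relative boundary of $\mathcal P$. Theorem 4 shows that positivity does not keep a table away from that boundary. We have not determined the constants in the exponents, or the exact order for Figure 1 outside the range $K\le\ell\le2^{K/8}$.

## Appendix A. Basic Results

The first lemma is the two-point method of Le Cam (1973).

**Lemma 14 (Two tables).** Let $p,p'\in\mathcal P$ and $d=d(p,p')>0$. For any procedure making $N$ draws, the probability of any event differs by at most $Nd$ between $p$ and $p'$. Hence:

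(a) Distinguishing $p$ from $p'$ with success probability $2/3$ requires $N\ge1/(3d)$. In particular, $N_\varepsilon\ge1/(3d)$ if $|\alpha_L(p)-\alpha_L(p')|>2\varepsilon$.

(b) Suppose an interval covers the query with probability at least $1-\zeta$ in every model. Then, under $p$, it contains both $\alpha_L(p)$ and $\alpha_L(p')$ with probability at least $1-2\zeta-Nd$.

**Proof.** Run the procedure on both tables with the same internal randomness. While the histories agree, couple the next draws so that they differ with probability at most $d$. The two runs differ with probability at most $Nd$.

A successful test gives an event whose probabilities differ by at least $1/3$, and an accurate estimator gives such a test. This proves (a). For (b), apply the coverage guarantee to models attaining $\alpha_L(p)$ and $\alpha_L(p')$, transfer the second event from $p'$ to $p$, and take a union bound. ∎

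**Lemma 15 (A long path).** For $s\ge3$ there is a sequence of $s^2+2$ distinct slab points in $[2s+1]^3$ in which consecutive points differ in exactly one coordinate.

**Proof.** For $u\in[s]$, consider the path of $2s$ points
$$(u,1,u+1),\ (u,1,u+2),\ (u,2,u+2),\ \dots,\ (u,s,u+s),\ (u,s,u+s+1).$$
For odd $u$, traverse it forwards. For even $u$, omit its first and last points and traverse it backwards. The last point used for $u$ and the first point used for $u+1$ differ only in the first coordinate. The concatenation has at least $s(2s-2)\ge s^2+2$ points. ∎
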